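\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Anderson acceleration can slow down the stochastic extragradient method: sharp rates for monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu, Bian and Chen showed that their Anderson-accelerated stochastic extragradient method drives the smallest mean squared residual to zero at the rate $\mathcal O(N^{-1})$. We determine how much this guarantee improves under monotonicity and strong monotonicity. We consider Lipschitz problems on which the initial stepsize passes the line search, with a coefficient bound $M\ge51$ and any safeguard exponent $\tau>\frac12$. The lower bounds rest on one strongly monotone affine problem on a cone in $\R^3$, whose solution repels the Anderson step. On this problem, without noise, the squared residual is $\Theta(N^{-2\tau})$ from every feasible starting point off the axis of the cone, while the extragradient method converges linearly. No noise-free strongly monotone problem has a slower order. For strongly monotone problems with bounded variance and regularly growing sample sizes, the smallest mean squared residual over iterations $N/2$ to $N$ has worst-case order $N^{-1}(\ln N)^{1-2\tau}$. For noise-free monotone problems, the squared residual of the last iterate has worst-case order $(\ln N)^{-2\tau}$, whereas the extragradient method guarantees $\mathcal O(N^{-1})$.
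\end{abstract}

\section{Introduction}
Consider a nonempty closed convex set $X\subseteq\R^n$, a random variable $\xi$, and a random operator $T(\xi,\cdot):\R^n\to\R^n$ with mean $H(x):=\E[T(\xi,x)]$. The stochastic variational inequality ${\rm SVI}(X,H)$ asks for a point $x^*\in X$ with
\[
\langle H(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in X.
\]
We call the problem \emph{noise-free} if $T(\xi,\cdot)=H$ for every $\xi$. Accuracy is measured by the residual $r_\gamma(x):=\|P_X(x-\gamma H(x))-x\|$, where $P_X$ is the projection onto $X$ and $\gamma>0$.

Qu, Bian and Chen \cite{QBC26} added an Anderson(1) step to the stochastic extragradient (SEG) method. For pseudomonotone $H$, they proved that the resulting Anderson(1)-SEG algorithm converges almost surely and that
\begin{equation}\label{known}
\min_{0\le k\le N}\E[r_\gamma(x_k)^2]=\mathcal O(N^{-1}).
\end{equation}
The same order holds for its deterministic predecessor, EG-Anderson(1) \cite{QBC24}. Both papers report experiments in which the Anderson step saves time. It is therefore natural to expect that \eqref{known} can be strengthened on better problems, at least as far as it can for SEG. We show that this is false, and we find the rates that hold instead.

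\subsection{Rates of extragradient methods}
The extragradient method is due to Korpelevich \cite{Kor}. It converges linearly when $H$ is Lipschitz and strongly monotone; see Tseng \cite{Tseng}. When $H$ is Lipschitz and monotone, the squared residual of its last iterate is $\mathcal O(N^{-1})$. Golowich et al.\ \cite{Gol} proved this, with a matching lower bound, for unconstrained problems with a Lipschitz Jacobian. Gorbunov et al.\ \cite{Gor} removed the Jacobian condition, and Cai et al.\ \cite{Cai} allowed constraints. Iusem et al.\ \cite{Ius17,Ius19} developed the stochastic version with growing sample sizes $S_k$, with and without line search. On strongly monotone problems with bounded variance and regularly growing $S_k$, its mean squared residual is $\mathcal O(1/S_N)$.

\subsection{Anderson acceleration and its safeguards}
Anderson's method \cite{And} combines several iterates with coefficients that minimize a linearized residual. Toth and Kelley \cite{TK} proved local linear convergence for smooth contractions, and Bian et al.\ \cite{BCK} treated nonsmooth ones. Without a safeguard, the method can fail. Mai and Johansson \cite{MJ} found a strongly convex function on which Anderson(1) approaches a cycle. Quartz et al.\ \cite{QLS} determined the contraction factors for which Anderson(1) converges globally, and they constructed divergent examples for larger memory. For the proximal point method, Jia et al.\ \cite{JSY} showed that the history alone cannot certify the residual of an extrapolated point.

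One way to restore convergence is to accept an accelerated step only when a residual lies below a threshold that decreases with the number of accepted steps \cite{ZOB,FZB}. The algorithms in \cite{QBC26,QBC24} use the threshold $\nu\theta_k^{-\tau}$, where $\theta_k-1$ counts the Anderson steps taken so far. They also bound the mixing coefficient by $M$. The examples in \cite{MJ,QLS} concern the classical iteration without such tests, and we know of no earlier example that limits the rates of these two safeguarded algorithms.

Our results assume that the sampled operators are Lipschitz, that the initial stepsize passes the line search (Assumption \ref{A1}), and that $\nu>0$, $\tau>\frac12$ and $M\ge51$. The experiments in \cite{QBC26} use $\nu=30$, $\tau=0.6$ and $M=5000$. We obtain three sharp rates.
\begin{enumerate}[(i)]
\item \emph{Linear convergence is lost.} We construct a strongly monotone affine problem in $\R^3$ that does not depend on $\nu$, $\tau$ or $M$. Without noise, its squared residual is $\Theta(N^{-2\tau})$ from every feasible starting point outside one ray. This is the worst order that a noise-free strongly monotone problem can have. For starting points near the boundary of $X$, the lower bound persists under small multiplicative noise, for all sample sizes and on every sample path (Theorem \ref{T1}).
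\item \emph{Under noise, strong monotonicity gains only a logarithm in the later iterations.} Suppose the variance is bounded and the sample sizes satisfy Assumption \ref{A2}. Then the worst case of $\min_{N/2\le k\le N}\E[r_\gamma(x_k)^2]$ over strongly monotone problems with a fixed small modulus is $\Theta(N^{-1}(\ln N)^{1-2\tau})$. On the same class, SEG achieves $\mathcal O(1/S_N)$, which is $\mathcal O(N^{-2})$ (Theorem \ref{T2}).
\item \emph{The last iterate has only a logarithmic rate.} Over noise-free monotone problems, the worst case of $r_\gamma(x_N)^2$ is $\Theta((\ln N)^{-2\tau})$. This order is attained in $\R^4$ (Theorem \ref{T3}).
\end{enumerate}
The problem in (i) is fixed. In (ii) and (iii), as usual in worst-case analysis, the hard problem depends on $N$. The noise-free results also apply to EG-Anderson(1). The example is ill-conditioned and the statements are asymptotic, so they do not conflict with the experiments in \cite{QBC26,QBC24}.

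Section \ref{S2} collects facts about the extragradient map. Section \ref{S3} recalls the algorithm, constructs the example and proves the three theorems. Section \ref{S4} examines which features of the example and of the safeguard are responsible.

\section{Preliminaries}\label{S2}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $a_+:=\max\{a,0\}$. The normal cone of $X$ at $x\in X$ is $N_X(x)$. For $\sigma\ge0$, we call $H$ \emph{$\sigma$-monotone} if $\langle H(x)-H(y),x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y\in\R^n$. Thus $\sigma=0$ means monotone and $\sigma>0$ means strongly monotone. Put
\[
G(x):=P_X(x-\gamma H(x)),\qquad \tilde G(x):=P_X(x-\gamma H(G(x))).
\]
In this section $H$ is $\sigma$-monotone and $L$-Lipschitz, $\gamma L\le\mu<\sqrt3/3$, and $x^*$ is a solution.

The first lemma is classical. We include its proof because the Anderson step can leave $X$, so the estimates are needed on all of $\R^n$.

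\begin{lemma}\label{Leg}
The function $r_\gamma$ is $3$-Lipschitz, and the following hold for every $x\in\R^n$.
\begin{enumerate}[(i)]
\item $\|\tilde G(x)-G(x)\|\le\mu r_\gamma(x)$, and hence $\frac13r_\gamma(x)\le\|\tilde G(x)-x\|\le(1+\mu)r_\gamma(x)$.
\item $\|\tilde G(x)-x^*\|^2\le\|x-x^*\|^2-\frac23r_\gamma(x)^2-2\gamma\sigma\|G(x)-x^*\|^2$.
\item $\|\tilde G(x)-x^*\|\le q\|x-x^*\|$, where $q:=(1-\min\{\frac13,\gamma\sigma\})^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Lipschitz property and (i) follow from the nonexpansiveness of $P_X$. Let $y=G(x)$ and $w=\tilde G(x)$. The projection inequality for $w$ gives
\[
\|w-x^*\|^2\le\|x-x^*\|^2-\|x-w\|^2+2\gamma\langle H(y),x^*-w\rangle .
\]
Since $\langle H(y),y-x^*\rangle\ge\sigma\|y-x^*\|^2$, the right-hand side is at most
\[
\|x-x^*\|^2-\|x-y\|^2-\|y-w\|^2+2\langle x-\gamma H(y)-y,w-y\rangle-2\gamma\sigma\|y-x^*\|^2.
\]
By the projection inequality for $y$, the inner product is at most $\mu\|x-y\|\|w-y\|$. Young's inequality and $\mu^2<\frac13$ now give (ii). Part (iii) follows from (ii) and $\|x-x^*\|^2\le2\|x-y\|^2+2\|y-x^*\|^2$.
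\end{proof}

For $x\in X$, the tangent residual is $r^{\tan}(x):={\rm dist}(0,H(x)+N_X(x))$.

\begin{lemma}[{\cite[Theorem 2]{Cai}}]\label{Lcai}
If $H$ is monotone and $L$-Lipschitz and $\gamma L<1$, then $r^{\tan}(\tilde G(x))\le r^{\tan}(x)$ for every $x\in X$.
\end{lemma}

\begin{lemma}\label{Lrun}
For every $x\in\R^n$ and $j\ge0$, we have $r_\gamma(\tilde G^j(x))\le2r_\gamma(x)$.
\end{lemma}
\begin{proof}
With $y$ and $w$ as above, $x-\gamma H(y)-w\in N_X(w)$. Therefore
\[
\gamma r^{\tan}(w)\le\|x-w\|+\mu\|w-y\|\le(1+\mu+\mu^2)r_\gamma(x)\le2r_\gamma(x).
\]
If $u\in X$ and $v\in N_X(u)$, then $u=P_X(u+\gamma v)$. This shows that $r_\gamma\le\gamma r^{\tan}$ on $X$. Now apply Lemma \ref{Lcai} repeatedly, starting from $w$.
\end{proof}

\section{The Anderson(1)-SEG algorithm and its worst-case analysis}\label{S3}
\subsection{Framework of the algorithm}
Fix the parameters
\[
\gamma\in(0,1],\qquad \mu\in(0,\sqrt3/3),\qquad \nu>0,\qquad \tau>\tfrac12,\qquad M\ge51.
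\]
Iteration $k$ draws two batches $\xi^k$ and $\eta^k$ of $S_k$ samples each. All samples are independent copies of $\xi$. The averages of $T$ over the two batches are denoted by $H_{\xi^k}$ and $H_{\eta^k}$.

\begin{assumption}\label{A1}
Every $T(\xi,\cdot)$ is $L$-Lipschitz on $\R^n$ with $\gamma L\le\mu$. The mean $H$ is $\sigma$-monotone for some $\sigma\ge0$, and a solution $x^*$ exists.
\end{assumption}

The line search in \cite{QBC26} starts at $t=\gamma$ and stops once
\[
t\|H_{\xi^k}(x_k)-H_{\xi^k}(y_{k+0.5})\|\le\mu\|x_k-y_{k+0.5}\|.
\]
Under Assumption \ref{A1} it stops at once, and the algorithm takes the following form.

\medskip
\noindent\textbf{Algorithm 1} (Anderson(1)-SEG \cite{QBC26}). Choose $x_0\in X$ and set $\theta_0=1$. For $k=0,1,\dots$, let
\begin{align*}
y_{k+0.5}&=P_X(x_k-\gamma H_{\xi^k}(x_k)),& F_k&=y_{k+0.5}-x_k,\\
y_{k+1}&=P_X(x_k-\gamma H_{\eta^k}(y_{k+0.5})),& \tilde F_k&=y_{k+1}-x_k,
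\end{align*}
and let $\alpha_k=\langle\tilde F_k,\tilde F_k-F_k\rangle/\|\tilde F_k-F_k\|^2$ whenever this is defined. Take one of three steps.
\begin{itemize}
\item \emph{Idle step.} If $F_k=0$, set $x_{k+1}=x_k$ and $\theta_{k+1}=\theta_k$.
\item \emph{Anderson step.} If $\|\tilde F_k\|<\min\{\|F_k\|,\nu\theta_k^{-\tau}\}$ and $|\alpha_k|\le M$, set $x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_{k+1}$ and $\theta_{k+1}=\theta_k+1$.
\item \emph{Extragradient step.} Otherwise, set $x_{k+1}=y_{k+1}$ and $\theta_{k+1}=\theta_k$.
\end{itemize}

SEG is the method that sets $x_{k+1}=y_{k+1}$ for every $k$. On noise-free problems satisfying Assumption \ref{A1}, the line search of \cite{QBC24} also accepts $\gamma$, so EG-Anderson(1) generates the same iterates as Algorithm 1.

It is convenient to work with
\[
D_k:=F_k-\tilde F_k,\qquad \beta_k:=1-\alpha_k=\frac{\langle F_k,D_k\rangle}{\|D_k\|^2}.
\]
The Anderson step is then $x_{k+1}=x_k+\beta_k\tilde F_k$. When $D_k\neq0$, we have $\|F_k\|^2-\|\tilde F_k\|^2=(2\beta_k-1)\|D_k\|^2$. Hence a step with $F_k\ne0$ is an Anderson step exactly when
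\begin{equation}\label{accept}
D_k\ne0,\qquad \tfrac12<\beta_k\le M+1,\qquad \|\tilde F_k\|<\nu\theta_k^{-\tau}.
\end{equation}
Let $\chi_k=1$ at Anderson steps and $\chi_k=0$ otherwise. Put $e_k:=\|x_k-x^*\|$ and
\[
w_k:=\gamma\|H_{\xi^k}(x_k)-H(x_k)\|+\gamma\|H_{\eta^k}(y_{k+0.5})-H(y_{k+0.5})\|.
\]

\begin{lemma}\label{Lrec}
Under Assumption \ref{A1}, SEG satisfies $e_{k+1}\le qe_k+w_k$, and Algorithm 1 satisfies
\begin{equation}\label{rec}
e_{k+1}\le qe_k+(M+2)w_k+M\chi_k\min\{2e_k,\nu\theta_k^{-\tau}\}.
\end{equation}
\end{lemma}
\begin{proof}
Nonexpansiveness gives $\|y_{k+1}-\tilde G(x_k)\|\le w_k$. By Lemma \ref{Leg}(iii), $\|y_{k+1}-x^*\|\le qe_k+w_k$, which covers SEG and the extragradient step. At an idle step $r_\gamma(x_k)\le w_k$, so $\|x_{k+1}-\tilde G(x_k)\|\le2w_k$. At an Anderson step, $\|x_{k+1}-y_{k+1}\|\le M\|\tilde F_k\|$ and $\|\tilde F_k\|\le\min\{2e_k+w_k,\nu\theta_k^{-\tau}\}$.
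\end{proof}

The next assumption is needed only in Theorem \ref{T2}.

\begin{assumption}\label{A2}
The sequence $\{S_k\}$ is nondecreasing, $\sum_kS_k^{-1/2}<\infty$, and $S_{2k}\le\Gamma S_k$ for some $\Gamma\ge1$ and all $k$.
\end{assumption}

The summability condition is the one imposed in \cite{QBC26}. The sample sizes of order $k^2(\ln k)^{2+2b}$, $b>0$, analyzed there satisfy the other two conditions as well. Assumption \ref{A2} implies that $S_k$ is at least a constant multiple of $(k+1)^2$ and grows at most polynomially.

\subsection{An example whose solution repels the Anderson step}\label{S32}
Identify $\R^3$ with $\mathbb C\times\R$, and write $x=(z,h)$. Set $\omega:=\frac75$ and $d:=1+\omega^2=\frac{74}{25}$.

\begin{example}\label{Ex}
For a small $\eps>0$, let
\[
X=K:=\{(z,h):\omega|z|\le h\},\qquad H:=\gamma^{-1}A,\qquad A(z,h):=\big((\eps^2-\mathrm i\eps)z,\ 2\eps^2h\big).
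\]
\end{example}

We have $\langle Ax,x\rangle\ge\eps^2\|x\|^2$ and $\|A\|\le2\eps$. So $H$ is strongly monotone, and the unique solution is $x^*=0$. We always assume
\begin{equation}\label{small}
0<\eps\le\min\{\eps_0,\mu/4\},
\end{equation}
where $\eps_0\le\frac18$ is an absolute constant small enough for the estimates below. Every term $\mathcal O(\eps^j)$ has an absolute implied constant. In particular, $\eps_0$ does not depend on $M$, $\nu$ or $\tau$.

The mechanism is as follows. The iterates circle the axis of $K$ near its boundary. A long Anderson step follows the tangent and lands slightly outside $K$, and this makes the next coefficient larger. Up to a small error, the coefficients obey $\beta\mapsto2\beta-\beta^2/50$ and approach $50$. A step of that length moves away from the solution.

To prove this, define
\[
p(x):=\frac{|z|+\omega h}{d},\qquad g(x):=|z|-p(x)=\frac{\omega^2|z|-\omega h}{d}.
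\]
Then $x\in K$ if and only if $g(x)\le0$. If $z\ne0$ and $p(x)\ge0$, then
\begin{equation}\label{proj}
P_K(x)=\Big(z-g(x)_+\frac z{|z|},\ h+\frac{g(x)_+}{\omega}\Big).
\end{equation}
For $z\neq0$, put
\[
B(x):=1+\frac{\omega^2}2+\frac{d\,g(x)}{\eps^2|z|}=\frac{99}{50}+\frac1{\eps^2}\Big(\omega^2-\frac{\omega h}{|z|}\Big),\qquad V(x):=p(x)\,e^{3\eps^2B(x)},
\]
and let
\[
\Lambda:=\{x:z\ne0,\ 1\le B(x)\le51\}.
\]
Every nonzero boundary point of $K$ has $B=\frac{99}{50}$, so it belongs to $\Lambda$.

To allow for noise, we call $(y,y^+)$ an \emph{admissible pair at $x$} if
\[
\|y-P_K(x-Ax)\|\le\eps^4\|x\|,\qquad \|y^+-P_K(x-Ay)\|\le\eps^4\|x\|.
\]
For such a pair we write $F=y-x$, $\tilde F=y^+-x$, $D=F-\tilde F$ and $\beta=\langle F,D\rangle/\|D\|^2$.

\begin{lemma}\label{Lexp}
Let $z\ne0$ and $B:=B(x)\in[-2,51]$, and let $(y,y^+)$ be an admissible pair at $x$.
\begin{enumerate}[(i)]
\item Both $\|F\|$ and $\|\tilde F\|$ equal $\eps|z|(1+\mathcal O(\eps))$, and $D\ne0$.
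\item If $B\ge1$, then $\beta=B+\mathcal O(\eps)$. If $B<1$, then $\beta\le3$.
\item For $b\in[\frac12,52]$, the point $x'=x+b\tilde F$ lies off the axis and satisfies
\begin{align}
\ln\frac{p(x')}{p(x)}&=\Big(\frac{b^2}{2d}-2b\Big)\eps^2+\mathcal O(\eps^3),\label{pnew}\\
B(x')&=B+\frac{49}{50}b^2-b(B-1)_++\mathcal O(\eps).\label{Bnew}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
The construction is invariant under positive scaling and under rotations of $z$, so we may take $z=1$. Then $h=\omega+\mathcal O(\eps^2)$ and $d\,g(x)=(B-1-\omega^2/2)\eps^2$. Set
\[
\lambda_1:=\frac{(B-1+\omega^2)_+}{d},\qquad\lambda_2:=\frac{(B-1)_+}{d},\qquad\Delta:=\lambda_1-\lambda_2.
\]
First,
\[
x-Ax=(1+\mathrm i\eps-\eps^2,\ h-2\omega\eps^2)+\mathcal O(\eps^4).
\]
Its first component has modulus $1-\frac12\eps^2+\mathcal O(\eps^4)$. Hence $d\,g(x-Ax)=(B-1+\omega^2)\eps^2+\mathcal O(\eps^4)$, and \eqref{proj} gives
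\begin{equation}\label{yexp}
y=\Big(1+\mathrm i\eps-(1+\lambda_1)\eps^2-\mathrm i\lambda_1\eps^3,\ \ h+\big(\tfrac{\lambda_1}\omega-2\omega\big)\eps^2\Big)+\mathcal O(\eps^4).
\end{equation}
Next,
\[
x-Ay=\big(1+\mathrm i\eps-2\eps^2-\mathrm i(2+\lambda_1)\eps^3,\ h-2\omega\eps^2\big)+\mathcal O(\eps^4).
\]
Its first component has modulus $1-\frac32\eps^2+\mathcal O(\eps^4)$. Hence $d\,g(x-Ay)=(B-1)\eps^2+\mathcal O(\eps^4)$, and
\begin{equation}\label{ypexp}
y^+=\Big(1+\mathrm i\eps-(2+\lambda_2)\eps^2-\mathrm i(2+\lambda_1+\lambda_2)\eps^3,\ \ h+\big(\tfrac{\lambda_2}\omega-2\omega\big)\eps^2\Big)+\mathcal O(\eps^4).
\end{equation}
Subtracting \eqref{ypexp} from \eqref{yexp}, we get
\[
D=\Big((1-\Delta)\eps^2+\mathrm i(2+\lambda_2)\eps^3,\ \tfrac\Delta\omega\eps^2\Big)+\mathcal O(\eps^4).
\]
It follows that
\begin{align}
\eps^{-4}\|D\|^2&=(1-\Delta)^2+\Delta^2/\omega^2+\mathcal O(\eps^2),\label{DD}\\
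\eps^{-4}\langle F,D\rangle&=2+\lambda_2-(1+\lambda_1)(1-\Delta)+\Delta(\lambda_1/\omega^2-2)+\mathcal O(\eps)\notag\\
&=1-2\Delta+d\lambda_1\Delta/\omega^2+\mathcal O(\eps).\label{FD}
\end{align}
As a function of $\Delta$, the main term of \eqref{DD} has minimum $1/d$, attained at $\Delta=\omega^2/d$. Together with \eqref{yexp} and \eqref{ypexp}, this proves (i).

If $B\ge1$, then $\Delta=\omega^2/d$. The main term of \eqref{DD} is then $1/d$, and that of \eqref{FD} is $1-2\omega^2/d+\lambda_1=B/d$. If $B<1$, then $0\le\lambda_1=\Delta\le\omega^2/d$, so the main term of \eqref{FD} is at most $1-\Delta\le1$. In that case $\beta\le d+\mathcal O(\eps)\le3$. This proves (ii).

Finally, \eqref{ypexp} shows that $x'=(z',h')$ satisfies
\[
|z'|=1+\big(\tfrac{b^2}2-2b-b\lambda_2\big)\eps^2+\mathcal O(\eps^3),\qquad h'=h+b\big(\tfrac{\lambda_2}\omega-2\omega\big)\eps^2+\mathcal O(\eps^4).
\]
Therefore
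\begin{align*}
d\,(p(x')-p(x))&=\big(\tfrac{b^2}2-2db\big)\eps^2+\mathcal O(\eps^3),\\
d\,(g(x')-g(x))&=\big(\tfrac{\omega^2b^2}2-bd\lambda_2\big)\eps^2+\mathcal O(\eps^3).
\end{align*}
Since $p(x)$ and $|z'|$ are both $1+\mathcal O(\eps^2)$, these identities give (iii).
\end{proof}

The next lemma shows that $\Lambda$ is invariant under both kinds of step, and that every Anderson step increases $V$ by a fixed factor. Put $\kappa:=e^{\eps^2/2}>1$.

\begin{lemma}\label{Lrep}
Let $x\in\Lambda$, and let $(y,y^+)$ be an admissible pair at $x$.
\begin{enumerate}[(i)]
\item $V(x)\le\|x\|\le2V(x)$, and both $\|F\|$ and $\|\tilde F\|$ lie in $[\frac\eps2V(x),2\eps V(x)]$. In particular, $r_\gamma(x)\ge\frac\eps2V(x)$.
\item $\frac12<\beta\le52$, $x+\beta\tilde F\in\Lambda$, and $V(x+\beta\tilde F)\ge\kappa V(x)$.
\item $y^+\in\Lambda$ and $V(y^+)\ge\frac12V(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
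On $\Lambda$ we have $V(x)=|z|(1+\mathcal O(\eps^2))$ and $\|x\|=\sqrt d\,|z|(1+\mathcal O(\eps^2))$. So (i) follows from Lemma \ref{Lexp}(i). For its last claim, use the exact pair $(G(x),\tilde G(x))$.

For (ii), Lemma \ref{Lexp}(ii) gives $\beta=B+\mathcal O(\eps)\in(\frac12,52]$. With $b=\beta$, formula \eqref{Bnew} becomes
\[
B(x')=2B-\frac{B^2}{50}+\mathcal O(\eps)=50-\frac{(50-B)^2}{50}+\mathcal O(\eps).
\]
For $B\in[1,51]$ the main term lies in $[\frac{99}{50},50]$, so $x'\in\Lambda$. By \eqref{pnew},
\begin{align*}
\eps^{-2}\ln\frac{V(x')}{V(x)}&=\frac{B^2}{2d}-2B+3\Big(B-\frac{B^2}{50}\Big)+\mathcal O(\eps)\\
&=B+\Big(\frac{25}{148}-\frac3{50}\Big)B^2+\mathcal O(\eps)\ \ge\ \frac12.
\end{align*}
For (iii), take $b=1$. Then $B(y^+)=\frac{99}{50}+\mathcal O(\eps)$ and $V(y^+)=V(x)(1+\mathcal O(\eps^2))$.
\end{proof}

\begin{lemma}\label{Lburst}
Let $a>0$ and $u_0\in\Lambda$. For $0\le j<m$, choose an admissible pair at $u_j$, with associated quantities $\beta_j$ and $\tilde F_j$. Suppose that $u_{j+1}$ equals $u_j+\beta_j\tilde F_j$ or $u_j+\tilde F_j$, and that the second option is used only when $\|\tilde F_j\|\ge a/2$. Then $u_m\in\Lambda$ and
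\[
V(u_m)\ge\min\{\kappa^mV(u_0),\,a\}.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{Lrep}, every $u_j$ lies in $\Lambda$. The first option gives $V(u_{j+1})\ge\kappa V(u_j)$. The second gives
\[
V(u_{j+1})\ge\tfrac12V(u_j)\ge\frac{\|\tilde F_j\|}{4\eps}\ge\frac a{8\eps}\ge a.
\]
The claim follows by induction.
\end{proof}

Since $M\ge51$, condition \eqref{accept} and Lemma \ref{Lrep} have the following consequence. At a point of $\Lambda$ with an admissible pair, Algorithm 1 is never idle, and it refuses the Anderson step only when $\|\tilde F_k\|\ge\nu\theta_k^{-\tau}$. So Lemma \ref{Lburst} applies to any such run of iterations, with $a$ any positive lower bound for $\nu\theta_k^{-\tau}$ during the run.

We next show that the iterates reach $\Lambda$ from almost every feasible point.

\begin{lemma}\label{Lentry}
Apply Algorithm 1 to Example \ref{Ex} without noise, from $x_0=(z_0,h_0)\in K$ with $z_0\ne0$. Then $x_j\in\Lambda$ for some $j$, and $x_0,\dots,x_j$ are nonzero.
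\end{lemma}
\begin{proof}
We have $B(x_0)\le\frac{99}{50}$, so we may assume $B(x_0)<1$. Let $x=(z,h)$ be an iterate with $z\ne0$ and $B=B(x)<1$. It is not the solution, so the next iterate is $x'=(z',h')=x+b\tilde F$, where $b=1$ or $b=\beta>\frac12$.

\emph{Case 1: $-2\le B<1$.} Lemma \ref{Lexp} gives $b\le3$ and $B+\frac15\le B(x')\le10$.

\emph{Case 2: $B<-2$.} Put $\varrho:=|z|/h$. The definition of $B$ gives $\omega\varrho<(1+2\eps^2)^{-1}$. Passing from $x$ to $x-Ax$ multiplies $\varrho$ by $1+\frac32\eps^2+\mathcal O(\eps^4)$. Passing from $x$ to $x-A(x-Ax)$ multiplies it by $1+\frac12\eps^2+\mathcal O(\eps^4)$. Both points therefore lie in $K$, and
\[
F=-Ax,\qquad D=AF,\qquad x'=x-b(A-A^2)x.
\]
A direct computation gives
\[
\frac1\beta=\frac{\|AF\|^2}{\langle F,AF\rangle}=2\eps^2+\frac{(1-\eps^4)\varrho^2}{(1+\eps^2)\varrho^2+8\eps^2}.
\]
Let $\zeta:=1/b-2\eps^2+4\eps^4$. If $b=1$, then $\zeta=1+\mathcal O(\eps^2)$. If $b=\beta$, then
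\begin{equation}\label{zeta}
\zeta=(1+\mathcal O(\eps^2))\frac{\varrho^2}{\varrho^2+8\eps^2}+4\eps^4.
\end{equation}
In both cases $0<\zeta\le2$, and
\[
h'=b\zeta h>0,\qquad z'=b\big(\zeta-3\eps^4+\mathrm i\eps(1-2\eps^2)\big)z\neq0.
\]
Thus $\varrho':=|z'|/h'$ satisfies
\begin{equation}\label{rho}
\varrho'^2=\varrho^2+(1+\mathcal O(\eps^2))(\eps\varrho/\zeta)^2\ge(1+\eps^2/5)\varrho^2.
\end{equation}

We claim that $\varrho'^2\le\omega^{-2}+\eps^2$. Suppose first that $b=1$, or that $b=\beta$ and $\varrho\ge\eps^{3/2}$. Then $\varrho/\zeta\le(1+\mathcal O(\eps^2))(\frac57+8\eps^{1/2})$, and \eqref{rho} gives the claim. Suppose next that $b=\beta$ and $\varrho<\eps^{3/2}$. By \eqref{zeta} and the arithmetic--geometric mean inequality,
\[
\zeta\ge(1+\mathcal O(\eps))\Big(\frac{\varrho^2}{8\eps^2}+4\eps^4\Big)\ge(1+\mathcal O(\eps))\sqrt2\,\eps\varrho .
\]
Hence $\varrho'^2\le\frac12+\mathcal O(\eps)<\frac{25}{49}=\omega^{-2}$, and the claim holds again. It implies $\omega/\varrho'\ge\omega^2-\omega^4\eps^2/2$, so $B(x')\le\frac{99}{50}+\frac{\omega^4}2<4$.

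By \eqref{rho}, Case 2 lasts for finitely many steps, and it ends with $B\in[-2,4]$. Case 1 then lasts for finitely many steps, and it ends with $B\in[1,10]$.
\end{proof}

\subsection{Convergence rates}
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma,\mu,\nu,\tau,M,\sigma$ and $\eps$, and in Theorem \ref{T2} also on $\{S_k\}$. They do not depend on the dimension.

\begin{theorem}\label{T1}
Let $\{x_k\}$ be generated by Algorithm 1.
\begin{enumerate}[(i)]
\item If the problem is noise-free and satisfies Assumption \ref{A1} with $\sigma>0$, then
\[
r_\gamma(x_N)\le C(1+e_0)N^{-\tau}\qquad\text{for all }N\ge1.
\]
The iterates of SEG satisfy $r_\gamma(x_N)\le3q^Ne_0$ with $q<1$.
\item Consider Example \ref{Ex} without noise, and let $x_0\in K$ with $z_0\ne0$. There is a $c>0$, depending also on $x_0$, such that $r_\gamma(x_k)\ge c(k+1)^{-\tau}$ for all $k\ge0$. Consequently,
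\[
r_\gamma(x_N)^2=\Theta(N^{-2\tau})\qquad\text{and}\qquad\min_{0\le k\le N}r_\gamma(x_k)^2=\Theta(N^{-2\tau}).
\]
\item Consider Example \ref{Ex} with $T(\xi,x)=\gamma^{-1}(A+\xi)x$, where $\xi$ is a random matrix with mean zero and $\|\xi\|\le\eps^4/2$. Let $x_0\in K\cap\Lambda$. For every sequence $\{S_k\}$ and every sample path,
\[
r_\gamma(x_k)\ge\tfrac\eps2\min\{V(x_0),\,\nu(k+1)^{-\tau}\}\qquad\text{for all }k\ge0.
\]
The iterates of SEG satisfy $\|x_k\|\le(1-\eps^2/4)^k\|x_0\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Here $w_k=0$ and $r_\gamma(x_k)\le3e_k$, so the bound for SEG follows from Lemma \ref{Lrec}. For Algorithm 1, suppose that $m$ of the first $N$ steps are Anderson steps. By \eqref{rec},
\[
e_N\le q^{N-m}(1+2M)^me_0.
\]
At an Anderson step, Lemma \ref{Leg}(iii) gives $(1-q)e_k\le\|\tilde F_k\|<\nu\theta_k^{-\tau}$. If $m\ge1$, the last Anderson step has $\theta_k=m$, and the steps after it do not increase $e_k$. Hence
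\[
e_N\le\frac{(1+2M)\nu}{1-q}\,m^{-\tau}.
\]
Choose $a\in(0,1)$ with $q^{1-a}(1+2M)^a<1$. Use the first bound when $m\le aN$ and the second when $m>aN$.

(ii) Take $j$ from Lemma \ref{Lentry}. The residuals at $x_0,\dots,x_j$ are positive. Let $k>j$. Since $\theta_i\le k+1$ for $i\le k$, Lemma \ref{Lburst} applies from $x_j$ with $a=\nu(k+1)^{-\tau}$. With Lemma \ref{Lrep}(i), it gives
\begin{equation}\label{floor}
r_\gamma(x_k)\ge\tfrac\eps2\min\{V(x_j),\,\nu(k+1)^{-\tau}\}.
\end{equation}
The matching upper bounds come from (i).

(iii) Assumption \ref{A1} holds by \eqref{small}. Each batch average of $\xi$ has norm at most $\eps^4/2$, and $\|y_{k+0.5}\|\le2\|x_k\|$. So $(y_{k+0.5},y_{k+1})$ is an admissible pair at $x_k$, and \eqref{floor} holds with $j=0$. For SEG we have $w_k\le\frac32\eps^4\|x_k\|$ and $q\le1-\eps^2/2$, and Lemma \ref{Lrec} gives the stated bound.
\end{proof}

Thus, even on a fixed strongly monotone affine problem, the exponent in \eqref{known} cannot be raised above $2\tau$. No exponent larger than $1$ holds for all admissible $\tau$.

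A large $\tau$ makes the rate in Theorem \ref{T1} look harmless. However, the threshold decreases only when Anderson steps are taken. If the instability starts late, about $\ln N$ Anderson steps can raise a polynomially small residual to the level $(\ln N)^{-\tau}$. The next two theorems make this precise. The first uses rare-event noise, a standard device in lower bounds for stochastic optimization; see, e.g., \cite{Arj}.

Let $\mathcal S(\sigma)$ be the class of problems and starting points, in any dimension, that satisfy Assumption \ref{A1} with modulus $\sigma$ and
\[
\|x_0-x^*\|\le1,\qquad \E\|T(\xi,x)-H(x)\|^2\le1\quad\text{for all }x\in\R^n.
\]

\begin{theorem}\label{T2}
Suppose that Assumption \ref{A2} holds and that $0<\sigma\le\eps^2/\gamma$, with $\eps$ as in \eqref{small}. Then, for all large $N$, Algorithm 1 satisfies
\[
\frac{c}{N(\ln N)^{2\tau-1}}\le\sup_{\mathcal S(\sigma)}\ \min_{N/2\le k\le N}\E[r_\gamma(x_k)^2]\le\frac{C}{N(\ln N)^{2\tau-1}}.
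\]
The lower bound holds on Example \ref{Ex} with $x_0=x^*$ and bounded additive noise whose law depends on $N$. On the whole class, SEG satisfies $\E[r_\gamma(x_N)^2]\le C/S_N$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} By independence, $\E[w_k^2]\le4/S_k$. Squaring \eqref{rec} and using Young's inequality, we find $q_1\in(0,1)$ and $C_1\ge1$ such that
\begin{equation}\label{rec2}
e_{k+1}^2\le q_1e_k^2+C_1w_k^2+C_1\chi_k\min\{e_k^2,\theta_k^{-2\tau}\}.
\end{equation}
SEG satisfies the same inequality without the last term. For SEG this gives $\E[e_N^2]\le Cq_1^{N/2}+C/S_{\lfloor N/2\rfloor}\le C/S_N$ by Assumption \ref{A2}.

For Algorithm 1, let $Z_j:=e_j^2+\sum_{k\ge j}w_k^2$. Summing \eqref{rec2} from $j$ gives
\begin{equation}\label{tail}
\sum_{k\ge j}e_k^2\le CZ_j+C\sum_{k\ge j}\chi_k\min\{e_k^2,\theta_k^{-2\tau}\}.
\end{equation}
Since $\sum_k\chi_k\theta_k^{-2\tau}\le\sum_{i\ge1}i^{-2\tau}<\infty$, the case $j=0$ shows that $\sum_k\E[e_k^2]\le C$. So there is a deterministic index $j\in[N/4,N/2]$ with $\E[e_j^2]\le C/N$. Because $S_k\ge c(k+1)^2$, we also have $\E[Z_j]\le C/N$.

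Let $k_1<k_2<\cdots$ be the Anderson steps at or after $j$. Then $\theta_{k_i}\ge i$, and \eqref{rec2} gives $e_{k_i}^2\le(1+C_1)^iZ_j$. Put $\ell:=\lfloor\ln N/(2\ln(1+C_1))\rfloor$, and split the last sum in \eqref{tail} at $i=\ell$. That sum is at most $2\sqrt N\,Z_j+C\ell^{1-2\tau}$. Hence
\[
\sum_{k\ge N/2}\E[e_k^2]\le CN^{-1/2}+C(\ln N)^{1-2\tau}\le C(\ln N)^{1-2\tau}.
\]
The upper bound follows by averaging over $N/2\le k\le N$ and using $r_\gamma(x_k)\le3e_k$.

\emph{Lower bound.} Let $v:=(1,\omega)/\sqrt d$, a unit vector on the boundary of $K$, and let $Q:=2\sum_{k<N}S_k$. Take
\[
X=K,\qquad x_0=0,\qquad T(\xi,x)=\gamma^{-1}Ax+\xi,
\]
where $\xi$ equals $v$ and $-v$ with probability $1/(4Q)$ each, and is zero otherwise. This problem belongs to $\mathcal S(\sigma)$.

For $N/4\le j<N$, let $\Omega_j$ be the following event: exactly one of the $Q$ samples of iterations $0,\dots,N-1$ is nonzero, it belongs to the batch $\xi^j$, and it equals $-v$. These events are disjoint, and
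\begin{equation}\label{prob}
\mathbb P(\Omega_j)=\frac{S_j}{4Q}\Big(1-\frac1{2Q}\Big)^{Q-1}\ge\frac{S_j}{16NS_N}\ge\frac1{16\Gamma^2N}.
\end{equation}

On $\Omega_j$, the first $j$ steps are idle. Then $y_{j+0.5}=tv$ with $t:=\gamma/S_j$, and $y_{j+1}=P_K(-tAv)$. We have
\[
g(-Av)>0,\qquad p(-Av)=d^{-3/2}\eps(1+\mathcal O(\eps))>0.
\]
By \eqref{proj}, $y_{j+1}$ is a boundary point of $K$ with norm $t\eps(1+\mathcal O(\eps))/d$. Whether step $j$ is an Anderson step or an extragradient step, $x_{j+1}=by_{j+1}$ with $b>\frac12$. Therefore
\[
x_{j+1}\in\Lambda,\qquad V(x_{j+1})\ge\frac{\gamma\eps}{16S_N},\qquad\theta_{j+1}\le2.
\]
The remaining steps up to time $N$ are noise-free.

Since $S_N$ grows polynomially, we can choose $\ell=\lceil C\ln N\rceil$ with $\kappa^\ell\gamma\eps/(16S_N)\ge\nu$. Fix $k\in[N/2,N]$. For large $N$, each of the $\ell$ indices $j=k-1-m$ with $\ell\le m<2\ell$ lies in $[N/4,N)$. On $\Omega_j$ we have $\theta_i\le2\ell$ for $j<i<k$. Lemma \ref{Lburst}, with $a=\nu(2\ell)^{-\tau}$, then gives $r_\gamma(x_k)\ge\frac\eps2\nu(2\ell)^{-\tau}$. By \eqref{prob},
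\[
\E[r_\gamma(x_k)^2]\ge\frac{\ell}{16\Gamma^2N}\cdot\frac{\eps^2\nu^2}{4(2\ell)^{2\tau}}\ge\frac{c}{N(\ln N)^{2\tau-1}}.\qedhere
\]
\end{proof}

Without strong monotonicity, the operator itself can start the instability at a prescribed time. Let $\mathcal M$ be the class of noise-free problems and starting points, in any dimension, that satisfy Assumption \ref{A1} with $\sigma=0$ and have a solution $x^*$ with $\|x_0-x^*\|\le1$.

\begin{theorem}\label{T3}
For all large $N$, Algorithm 1 satisfies
\[
\frac c{(\ln N)^{2\tau}}\le\sup_{\mathcal M}\ r_\gamma(x_N)^2\le\frac C{(\ln N)^{2\tau}}.
\]
The lower bound holds on a problem in $\R^4$ with a piecewise affine operator that depends on $N$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Write $r_k:=r_\gamma(x_k)$. Every step has the form $x_{k+1}=x_k+b(\tilde G(x_k)-x_k)$ with $\frac12<b\le M+1$, and $b=1$ unless $\chi_k=1$. As in \cite{QBC24}, we use the identity
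\[
e_{k+1}^2=(1-b)e_k^2+b\|\tilde G(x_k)-x^*\|^2+b(b-1)\|\tilde F_k\|^2.
\]
With Lemma \ref{Leg}(ii), it gives
\begin{equation}\label{fejer}
e_{k+1}^2\le e_k^2-\tfrac13r_k^2+\chi_kM(M+1)\nu^2\theta_k^{-2\tau}.
\end{equation}
Hence $\sum_kr_k^2\le C$, and $r_j\le CN^{-1/2}$ for some $j\le N$. At an Anderson step, Lemma \ref{Leg} gives
\begin{equation}\label{jump}
r_{k+1}\le r_k+3(M+1)\|\tilde F_k\|\le(3M+6)\|\tilde F_k\|\le(3M+6)\min\{2r_k,\nu\theta_k^{-\tau}\}.
\end{equation}
Suppose that $m$ of the steps $j,\dots,N-1$ are Anderson steps. By Lemma \ref{Lrun}, each run of other steps multiplies the residual by at most $2$. Therefore
\[
r_N\le2(12M+24)^mr_j,\qquad\text{and}\qquad r_N\le2(3M+6)\nu m^{-\tau}\quad\text{if }m\ge1.
\]
If $m\le\ln N/(4\ln(12M+24))$, the first bound is at most $CN^{-1/4}$. Otherwise the second is at most $C(\ln N)^{-\tau}$.

\emph{Lower bound.} We add to Example \ref{Ex} a coordinate that acts as a clock. Fix $\eps$ satisfying \eqref{small} and $\eps\le1/(M+2)$. For large $N$, put
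\[
\delta:=\frac1{2(M+1)N},\qquad\delta_\pm:=(1\pm\eps/2)\delta,\qquad\ell:=\lceil4\eps^{-2}\ln N\rceil,\qquad j:=N-2-\ell.
\]
For $s\in\R$, let $\bar s$ be its projection onto $[-\delta/2,\delta/2]$, and let $\psi(s):=\eps^2(\eps\delta/2-|\bar s|)_+$. With $v=(1,\omega)/\sqrt d$ as before, write $x=(u,s)\in\R^3\times\R$ and define
\[
X:=K\times[-\tfrac12,\infty),\qquad \gamma H(u,s):=\big(Au-\psi(s)v,\ \delta+\eps\bar s\big),\qquad x_0:=(0,(j+1)\delta_+).
\]
The map $\gamma H$ is $4\eps$-Lipschitz. It is also monotone, because for any two points
\[
\gamma\langle H(x)-H(x'),x-x'\rangle\ge\eps^2\|u-u'\|^2-\eps^2\|u-u'\|\,|\bar s-\bar s'|+\eps|\bar s-\bar s'|^2\ge0.
\]
The point $x^*=(0,-\frac12)$ is a solution and $\|x_0-x^*\|\le1$. So the problem belongs to $\mathcal M$. We follow the iterates $x_k=(u_k,s_k)$ in four stages.

\emph{Steps $k<j$.} Here $F_k=\tilde F_k=(0,-\delta_+)$, so each step is an extragradient step. This leads to $x_j=(0,\delta_+)$.

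\emph{Step $j$.} We have $y_{j+0.5}=0$, and hence
\[
F_j=(0,-\delta_+),\qquad\tilde F_j=(\tfrac12\eps^3\delta v,\,-\delta),\qquad D_j=-\tfrac12\eps\delta\,(\eps^2v,\,1).
\]
Thus $\beta_j=2\eps^{-1}(1+\mathcal O(\eps))>M+1$, and the Anderson step is refused. We get $u_{j+1}=\frac12\eps^3\delta v\in\Lambda$ and $s_{j+1}=\eps\delta/2$.

\emph{Step $j+1$.} We have $\psi(s_{j+1})=0$. The last coordinate of the intermediate point is below $-\delta/2$, so $\psi$ vanishes there too. The last coordinates of $F_{j+1}$ and $D_{j+1}$ are $-(1+\eps^2/2)\delta$ and $-(\eps+\eps^2)\delta/2$. Their $u$-components are $\mathcal O(\eps^4\delta)$. Again $\beta_{j+1}=2\eps^{-1}(1+\mathcal O(\eps))>M+1$, and the Anderson step is refused. By Lemma \ref{Lrep},
\[
u_{j+2}\in\Lambda,\qquad V(u_{j+2})\ge\eps^3\delta/8,\qquad s_{j+2}=-(1-\eps)\delta,\qquad\theta_{j+2}=1.
\]

\emph{Steps $j+2\le k<N$.} By induction,
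\[
-\delta/2\ge s_k\ge-\delta-(M+1)(k-j-2)\delta\ge-\tfrac12+\delta.
\]
Indeed, while these inequalities hold, $\psi$ vanishes at both evaluation points and the constraint on $s$ is inactive. So $F_k$ and $\tilde F_k$ both have last coordinate $-\delta_-$, and $s_k$ decreases by at most $(M+1)\delta$.

It follows that the last coordinate of $D_k$ is zero. Hence $\beta_k$ equals the coefficient computed from $u_k$ for Example \ref{Ex}. By Lemma \ref{Lrep}, $u_k$ stays in $\Lambda$, and the Anderson step is refused only if $\|\tilde F_k\|\ge\nu\theta_k^{-\tau}\ge\nu\ell^{-\tau}$. For large $N$ we have $\delta\le\nu\ell^{-\tau}/2$, so in that case the $u$-component of $\tilde F_k$ has norm at least $\nu\ell^{-\tau}/2$.

Lemma \ref{Lburst} therefore applies to $u_{j+2},\dots,u_N$ with $a=\nu\ell^{-\tau}$. Since $\kappa^\ell\ge N^2$, for large $N$ it gives
\[
V(u_N)\ge\min\{N^2\eps^3\delta/8,\ \nu\ell^{-\tau}\}=\nu\ell^{-\tau}.
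\]
Finally, $\psi(s_N)=0$, so
\[
r_\gamma(x_N)\ge\|P_K(u_N-Au_N)-u_N\|\ge\tfrac\eps2\nu\ell^{-\tau}\ge c(\ln N)^{-\tau}.\qedhere
\]
\end{proof}

\section{Scope of the example}\label{S4}
The following remarks concern noise-free problems that satisfy Assumption \ref{A1}.

\begin{remark}[The constraint is needed]
If $X=\R^n$ and $H$ is affine and strongly monotone, then Algorithm 1 converges linearly. To see this, let $J$ be the matrix of $\gamma H$. Then $F_k=-J(x_k-x^*)$ and $D_k=JF_k$.

An extragradient step gives $F_{k+1}=(I-J+J^2)F_k$, and $\|I-J+J^2\|\le q$ by Lemma \ref{Leg}(iii). At an Anderson step, put $u:=\beta_kJF_k$ and $w:=F_k-u$. Then $w\perp JF_k$ and $F_{k+1}=w+Ju$. Since $\langle w,Ju\rangle=-\langle w,Jw\rangle\le0$ and $\|u\|\ge(\sigma/L)\|F_k\|$, we obtain
\[
\|F_{k+1}\|^2\le\|w\|^2+\mu^2\|u\|^2\le\Big(1-\frac{2\sigma^2}{3L^2}\Big)\|F_k\|^2.
\]
A related property of Anderson acceleration for the linear proximal point method appears in \cite[Corollary 2.5]{JSY}.
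\end{remark}

\begin{remark}[A curved boundary is not needed]
Replace $K$ by the cone $K'$ over a regular polygon inscribed in a circular cross-section of $K$. If the polygon has enough sides, then $\|P_{K'}(x)-P_K(x)\|\le\frac12\eps^4\|x\|$ for all $x$. The steps computed with $K'$ then form admissible pairs. So, from any nonzero point on an edge of $K'$, the bound \eqref{floor} holds with $j=0$. Linear convergence is thus also lost on an affine problem over a polyhedral cone.
\end{remark}

\begin{remark}[The role of the threshold]
If the test $\|\tilde F_k\|<\nu\theta_k^{-\tau}$ is deleted, Lemma \ref{Lrep} shows that the iterates on Example \ref{Ex} diverge geometrically from every point of $K\cap\Lambda$.

If the threshold is changed to $\nu(k+1)^{-\tau}$, the last iterate satisfies $r_\gamma(x_N)^2=\mathcal O(N^{-1})$ on $\mathcal M$. Indeed, \eqref{fejer} and \eqref{jump} hold with $k+1$ in place of $\theta_k$, so $\sum_kr_k^2\le C$. If an Anderson step occurs in $[N/2,N)$, then \eqref{jump} and Lemma \ref{Lrun} give $r_N\le CN^{-\tau}$. Otherwise Lemma \ref{Lrun} gives $r_N\le2\min_{N/2\le k\le N}r_k\le CN^{-1/2}$.

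This change does not restore linear convergence, because \eqref{floor} used only $\theta_k\le k+1$. A geometric threshold $\nu\vartheta^k$ with $0<\vartheta<1$ restores both properties. The preceding argument still applies, and \eqref{rec} becomes $e_{k+1}\le qe_k+M\nu\vartheta^k$. The price is that Anderson steps stop being accepted if the residual decays more slowly than the threshold.
\end{remark}

\section{Conclusions}
We have shown that the solution of a strongly monotone affine variational inequality can repel the Anderson step of Anderson(1)-SEG. The iterates then converge only as fast as the safeguard forces them to. Under Assumption \ref{A1} and for $M\ge51$, this gives three sharp worst-case orders for the squared residual:
\begin{itemize}
\item $N^{-2\tau}$ on noise-free strongly monotone problems;
\item $N^{-1}(\ln N)^{1-2\tau}$ in mean, for the best of iterations $N/2$ to $N$, on strongly monotone problems with a fixed small modulus, bounded variance and sample sizes as in Assumption \ref{A2};
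\item $(\ln N)^{-2\tau}$ for the last iterate on noise-free monotone problems.
\end{itemize}
In each case SEG has a strictly better guarantee. We have not determined the smallest $M$ for which these effects occur, and our upper bounds do not cover an active line search.

\end{document}
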